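# Tight Privacy Audit in One Run under Arbitrary Canary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-run privacy audit guesses $n$ secret bits from a single output, releases $r$ guesses, and counts their errors $T$. Xiang, Wang, Xiao, Tian and Wang bound the lower tail of $T$ by that of $T'$, the error count for $n$ independent channels, under an assumption on the joint law of the errors. We show that this assumption is not sufficient, and that it can fail for two overlapping Gaussian canaries. We then prove the comparison, with no assumption on the errors, for noise-adding mechanisms whose canaries are fixed in advance and overlap arbitrarily. For Poisson-subsampled DP-SGD and $r=\Omega(n)$, every decoder satisfies $\Pr[T\le u]\le\Pr[T'\le u]+O(n^{-c})$. For one Gaussian or Laplace step, with or without subsampling, $\Pr[T\le u]\le 8\sqrt{r(u+1)}\,\Pr[T'\le u]$ for all $n,r,u$. Canaries on distinct coordinates attain $\Pr[T'\le u]$.

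**Keywords:** Privacy Audit, Interference, Differential Privacy

## 1. Introduction

A proof of differential privacy (DP) does not show that the code implements the algorithm that was analysed. An audit checks the code by inserting test records, called canaries, and guessing from the output which ones were used. Steinke, Nasr and Jagielski [2] showed that one run with many canaries suffices. The guesses are then dependent, and bounds that allow every dependence compatible with DP [2, 3] are loose for the Gaussian mechanism.

The main theorem of Xiang et al. [1] says that independent channels are the worst case. This would make an easily computed p-value both valid and tight. The theorem rests on an assumption about the conditional error probabilities of the audited system, which one run cannot verify.

**Contribution.** We derive the comparison from the way the mechanism adds noise. The decoder, the dimension and the inner products between canaries are all arbitrary.

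*The worst-case law for DP-SGD.* Theorem 1 gives
$$\Pr[T\le u]\le \Pr[T'\le u]+Cn^{-c}\quad\text{for all }u,$$
when a constant fraction of the guesses is released. Hence the uncorrected test of [1] has asymptotically the right level under every interference pattern.

*A bound at every sample size.* For one Gaussian or Laplace step, Lemma 6 shows that independent channels are exactly optimal for every product payoff. Theorem 2 deduces
$$\Pr[T\le u]\le 8\sqrt{r(u+1)}\,\Pr[T'\le u].$$
The factor depends on neither $n$ nor the dimension.

*Counterexamples.* Proposition 1 shows that the theorem of [1] fails as stated, even for i.i.d. errors. It also shows that exact dominance is false in our setting, so some correction is needed.

Our theorems concern canary contributions fixed before the run, as with the gradient canaries of white-box audits. They do not cover canary gradients that depend on earlier iterates.

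## 2. Preliminaries

### 2.1 Differential Privacy

The trade-off function $T_{P,Q}(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $f$-DP if its output laws on adjacent datasets have trade-off function at least $f$. It is $\mu$-GDP if this holds for $f=T_{\mathcal N(0,1),\mathcal N(\mu,1)}$ [8].

We write $\phi$ for the standard normal density, $\Phi$ for its distribution function, and $\|\cdot\|_*$ for the nuclear norm.

### 2.2 Privacy Audit

The auditor draws independent fair bits $B_1,\dots,B_n$, includes canary $k$ when $B_k=1$, and runs the mechanism once. A possibly randomized decoder outputs $\hat B\in\{0,1,\bot\}^n$ with exactly $r\ge1$ entries different from $\bot$. The number of wrong released guesses is $T$.

In the *reference experiment* for $f=T_{P,Q}$, each bit independently produces a sample from $P$ or $Q$. The decoder guesses by maximum likelihood and releases its $r$ most confident guesses. Their error count is $T'$.

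Let $\gamma(w)$ be the error probability at confidence quantile $w$, and let $\bar\gamma(w)$ be the mean of $\gamma$ over $[w,1]$. By the computation in [1, Theorem 2],
$$\Pr[T'\le u]=\mathbb E_W\Pr[\mathrm{Bin}(r,\bar\gamma(W))\le u],\qquad W\sim\mathrm{Beta}(n-r,r+1),\tag{1}$$
with $W=0$ if $r=n$.

**Fact 1** ([1]). *For independent channels, every decoder has $\Pr[T\le u]\le\Pr[T'\le u]$.*

Indeed, the errors are independent Bernoulli variables given the outputs, and the reference decoder selects the $r$ smallest available parameters.

Let $E_k$ indicate that the guess for bit $k$, released or not, is wrong. Let $e^{opt}$ be the least error probability of one channel. Theorem 1 of [1], together with its Assumption 1, asserts that for an $f$-DP mechanism
$$\Pr[E_k=1\mid (E_j)_{j\ne k}]\ge e^{opt}\quad\text{for all }k\tag{2}$$
implies
$$\Pr[T\le u]\le\Pr[T'\le u]\quad\text{for all }u.\tag{3}$$

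## 3. Related Work

Steinke et al. [2] prove binomial dominance for pure DP by revealing the secret bits one at a time, a device we also use. Mahloujifar, Melis and Chaudhuri [3] give a recursive tail bound for all $f$-DP mechanisms. Section 6 illustrates the cost of that generality.

Xiang, Wang and Wang [4] view an audit as bit transmission and obtain tight results in the absence of interference. The closest work is [1], from which we take the framework, the reference experiment and the question. Keinan, Shenfeld and Ligett [5] study how interference limits the *power* of an audit, whereas we study its *level*. Andrew et al. [6] use nearly orthogonal random canaries, and Agrawal et al. [7] model canary scores as independent Gaussians.

With one Gaussian step and no subsampling, our model is the synchronous CDMA channel. Genie-aided bounds and Gram–Schmidt decision feedback are classical there [10]. For random signatures, Korada and Macris [11] prove concentration of the free energy, and Korada and Montanari [12] apply Lindeberg's method to capacity. The probability of guessing all bits is proportional to the Gaussian Shtarkov integral studied by Mourtada [13].

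The interpolation in Lemma 5 is a standard Slepian-type argument (compare [14]). Its Laplace case is the group-privacy limit observed in [8].

## 4. Motivation & Method Overview

Condition (2) restricts the errors but not the choice of released guesses. It can also fail in an ordinary Gaussian audit.

**Proposition 1** (Proof in Appendix B.1). *Let $\mu>0$.*

*(a) There are $\mu$-GDP audits with $r=\Theta(n)$ whose errors $E_k$ are i.i.d. Bernoulli$(e^{opt})$, and thresholds $u_n$, such that $\liminf\Pr[T\le u_n]\ge1/2$ and $\Pr[T'\le u_n]\to0$.*

*(b) For the Gaussian mechanism with two identical canaries, some decoder violates both (2) and (3).*

By (a), the privacy curve and (2) together do not give even an approximate form of (3). By (b), Gaussian noise does not give its exact form.

**Method overview.** We use three ideas.

1. If the canaries overlap heavily, the noise along a typical canary cannot be recovered. This forces far more than $\sqrt n$ extra errors.
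2. Otherwise, most canaries can be ordered so that each meets almost fresh noise. The remaining overlap may still move the mean of $T$ by more than $\sqrt n$. A one-sided Lindeberg argument shows that it moves it in the safe direction.
3. For one step, we eliminate the canaries one at a time. Each elimination keeps the effective noise density in a cone whose members all hide a shift at least as well as the original noise.

## 5. Methodology

### 5.1 Audit Framework

**Definition 1** (Additive audit). Fix a number of steps $m$, a signal strength $\mu>0$ and a sampling rate $q\in(0,1]$, with $m=1$ if $q=1$. Let $\nu$ be the law on $\{0,\mu\}^m$ whose coordinates independently equal $\mu$ with probability $q$. Independently for each $k$, set $\xi_k=0$ if $B_k=0$, and draw $\xi_k\sim\nu$ if $B_k=1$. Step $t$ outputs
$$Z^{(t)}+\sum_{k=1}^n\xi_{k,t}\,v_{k,t},$$
where the $Z^{(t)}$ are independent $\mathcal N(0,I_d)$ vectors and the $v_{k,t}\in\mathbb R^d$ are fixed vectors of Euclidean norm at most $1$.

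In the *Laplace* version, $m=1$, the noise has i.i.d. standard Laplace coordinates, and $\|v_{k,1}\|_1\le1$.

**Formulation highlight: DP-SGD.** In DP-SGD [9] with gradient canaries, $\mu$ is the clipping norm divided by the noise standard deviation. The gradients of the ordinary data depend only on earlier iterates and independent coins. A decoder can add them step by step, so the training transcript is a randomized post-processing of the output above.

Linear queries are the case $m=q=1$. So is full-batch training, after stacking its steps. Random canaries independent of the run are covered by conditioning.

**Formulation highlight: base pair.** Let $X=\zeta+\xi_1$, where $\zeta$ is $m$-dimensional noise of the same type. Let $P$ and $Q$ be the laws of $X$ given $B_1=0$ and $B_1=1$. From now on $T'$ refers to this pair. A smaller trade-off function, such as the symmetrized one used in accounting, can only increase (1), by Blackwell's theorem [8] and Fact 1.

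### 5.2 Privacy Reduction

Here the noise is Gaussian and $r\ge\rho n$ for a fixed $\rho\in(0,1]$. The posterior $\pi(x)=\Pr[B_1=1\mid X=x]$ has odds
$$\frac{\pi(x)}{1-\pi(x)}=\prod_{t=1}^m\big(1-q+qe^{\mu x_t-\mu^2/2}\big).\tag{4}$$
The distribution function $F$ of $\min(\pi(X),1-\pi(X))$ is continuous and strictly increasing on $[0,1/2]$. Put $\lambda=F^{-1}(r/n)$, so that $\lambda\ge\lambda_0:=F^{-1}(\rho)>0$.

We replace the constraint on $r$ by a reward $\lambda$ for each released guess:
$$\ell(\hat b,b)=\mathbf 1\{\hat b\ne\bot\}\big(\mathbf 1\{\hat b\ne b\}-\lambda\big),\qquad S=\sum_k\ell(\hat B_k,B_k).$$
Then $S=T-\lambda r$. At posterior $p$, the Bayes rule guesses $0$ if $p\le\lambda$, guesses $1$ if $p>1-\lambda$, and otherwise abstains. Call its loss $\ell^*(p,b)$. Let $\bar\ell$ and $\sigma^2$ be the mean and variance of $\ell^*(\pi(X),B_1)$.

We may assume that all $v_{k,t}$ are unit vectors, by padding each with a private coordinate that the decoder ignores. Let $G_t$ be their Gram matrix in step $t$, and put $a=1/4000$.

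**Definition 2.** A family of $n$ canaries is *crowded* if $\|G_t-I\|_*\ge n^{1-3a}/m$ for some $t$. It is *nearly orthogonal* if, in some order, each $v_{k,t}$ has a projection of length at most $n^{-a}$ on $\mathrm{span}\{v_{j,t}:j>k\}$.

**Lemma 1** (Dichotomy. Proof in Appendix B.3). *A family that is not crowded has a nearly orthogonal subfamily that omits at most $n^{1-a}$ canaries.*

In the next two lemmas, $\lambda\in[\lambda_0,1/2]$ is arbitrary and the decoder may release any number of guesses. Constants $C$ depend only on $m,\mu,q,\rho$.

**Lemma 2** (Proof in Appendix B.4). *For a crowded family, $\Pr[S\le n\bar\ell+n^{4/5}]\le Cn^{-1/4}$.*

**Lemma 3** (Proof in Appendix B.5). *For a nearly orthogonal family and every real $z$,*
$$\Pr[S\le n\bar\ell+z\sigma\sqrt n]\le\Phi(z)+Cn^{-a/16}.\tag{5}$$

**Lemma 4** (Proof in Appendix B.6). *For $\lambda=F^{-1}(r/n)$ and every real $z$,*
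$$\Pr[T'-\lambda r\le n\bar\ell+z\sigma\sqrt n]\ge\Phi(z)-Cn^{-1/8}.$$

**Theorem 1** (Dominance under arbitrary interference. Proof in Appendix B.7). *There are an absolute constant $c>0$ and a constant $C=C(m,\mu,q,\rho)$ such that every Gaussian additive audit with $r\ge\rho n$, and every decoder, satisfy*
$$\Pr[T\le u]\le\Pr[T'\le u]+Cn^{-c}\qquad\text{for all }u.$$

**Proof sketch.** Repeated use of Lemma 1 splits the canaries into a bounded number of groups, each obeying (5), and a negligible remainder. One group contains almost all canaries. Lemma 4 identifies the resulting normal law with that of $T'$.

**Discussion on the constants.** The proof gives $c=1/192000$, and we have not optimized $c$ or $C$. Theorem 1 is therefore a limit theorem. The next result can be used numerically.

### 5.3 Compute Tail Bound

Now let $m=1$, with either type of noise and any $q$, and write $v_k=v_{k,1}$. Define a class $\mathcal C$ of functions on $\mathbb R^d$ as follows.

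- For Gaussian noise, $\mathcal C$ consists of the functions $\phi e^{g}$ with $g$ convex and Lipschitz.
- For Laplace noise, $\mathcal C$ consists of the positive integrable functions whose logarithm is $1$-Lipschitz for the $\ell_1$ norm.

In both cases $\mathcal C$ contains the noise density. It is closed under translations, positive linear combinations and finite pointwise maxima. Closure under maxima lets us absorb the decoder into the noise.

**Lemma 5** (Proof in Appendix B.8). *Let $h_0$ be the one-dimensional noise density. For $h\in\mathcal C$, any admissible canary vector $v$ and any $\beta\ge0$,*
$$\int\big(h(y-\mu v)-\beta h(y)\big)_+dy\le\Big(\int h\Big)\int\big(h_0(x-\mu)-\beta h_0(x)\big)_+dx.$$

**Lemma 6** (Exact dominance for products. Proof in Appendix B.9). *For every $g:\{0,1,\bot\}\times\{0,1\}\to[0,\infty)$ and every decoder, releasing any number of guesses,*
$$\mathbb E\prod_{k=1}^n g(\hat B_k,B_k)\le M(g)^n,\qquad M(g)=\frac12\int\max_{\hat b}\big\{g(\hat b,0)P(x)+g(\hat b,1)Q(x)\big\}dx.$$

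Here $M(g)$ is the best expected payoff from one base channel.

**Theorem 2** (Finite-sample dominance. Proof in Appendix B.10). *Every one-step Gaussian or Laplace additive audit, and every decoder, satisfy*
$$\Pr[T\le u]\le8\sqrt{r(u+1)}\;\Pr[T'\le u]\qquad\text{for all }1\le r\le n,\ u\in\{0,\dots,r\}.$$

## 6. Evaluation

The comparisons in this section are analytic.

**Tightness.** Canaries on distinct coordinates reproduce the reference experiment, so no valid bound is smaller than (1). Theorem 1 therefore determines the worst-case distribution function up to $o(1)$. Theorem 2 determines the worst-case large-deviation exponent.

**Comparison with bounds that use only $f$-DP.** Take $m=q=1$ and $r=n$, so that $T'\sim\mathrm{Bin}(n,\Phi(-\mu/2))$. For large $n$, Theorem 2 rejects at every fixed error rate below $\Phi(-\mu/2)$.

A bound valid for all $\mu$-GDP mechanisms, such as that of [3], must also allow correlated privacy losses, an obstacle noted in [2, Section 7]. For example, a mechanism may draw one uniform $w$ and flip every bit independently with probability $\gamma(w)$. It is $\mu$-GDP, and $T/n\to\gamma(w)$.

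At level $\alpha$ and for large $n$, such a bound cannot reject at a fixed error rate above $\gamma(1-\alpha)$. For $\mu=1$ and $\alpha=0.05$, this cutoff is about $0.10$, against $0.31$ for ours.

## 7. Conclusion

For additive mechanisms with fixed canaries, independent channels give the worst-case tail up to a vanishing error for DP-SGD, and up to an explicit factor for one step. No condition on the errors or on the overlap is needed. We leave open the case of canary gradients that adapt to the iterates, and whether the factor in Theorem 2 can be made constant.

## Appendix A. Audit Implementation

The null hypothesis is that the code implements Definition 1, or a post-processing of it, with the claimed parameters. Fix $r$, run the code once, and observe $u$ errors.

For one step, multiplying (1) by $8\sqrt{r(u+1)}$ gives a valid p-value. For DP-SGD with $r\ge\rho n$, rejecting when (1) is at most $\alpha$ has level at most $\alpha+Cn^{-c}$.

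A rejection refutes the claimed implementation. By Proposition 1(a), it need not exclude every mechanism with the same trade-off function.

## Appendix B. Proofs

### B.1 Proof of Proposition 1

(a) By symmetry, the Gaussian base channel is equivalent to publishing a uniform $w\in(0,1)$ together with the bit flipped with probability $\gamma(w)$. The function $\gamma$ is continuous and strictly decreasing, with mean $e^{opt}$. By the intermediate value theorem, there is $s\in(0,1/2)$ such that $\gamma$ has mean $e^{opt}$ on the band $[1/2-s,1-s]$. It then has the same mean on the complement of the band.

The mechanism tosses one fair coin to choose the band or its complement. It draws $w_1,\dots,w_n$ independently and uniformly from the chosen set. It publishes each $w_k$ together with $B_k$ flipped with probability $\gamma(w_k)$.

The $k$-th pair is a base channel, and $w_k$ determines the coin. With the other bits fixed, the whole output is thus a post-processing of that pair, so the mechanism is $\mu$-GDP.

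Guess the published bits. For either value of the coin, the errors are i.i.d. Bernoulli$(e^{opt})$. Release the $r=\lfloor sn\rfloor$ guesses with the largest $w_k$. When the complement is chosen, $T/r\to\bar\gamma(1-s/2)$ in probability. In contrast, $T'/r\to\bar\gamma(1-s)$, which is strictly larger. Let $u_n/r$ converge to a number between the two.

(b) The decoder sees $\mu(B_1+B_2)+\mathcal N(0,1)$. It guesses $(1,1)$ if this exceeds $\mu$, and $(0,0)$ otherwise. By strict log-concavity of $\Phi$,
$$\Pr[T=2]=\Phi(0)\Phi(-\mu)<\Phi(-\mu/2)^2=(e^{opt})^2=\Pr[T'=2].$$
This violates (2), and it violates (3) at $u=1$. ∎

### B.2 Notation and tools for Theorem 1

In B.2–B.7, $C$ and $c_0$ are positive constants that depend only on $m,\mu,q,\rho$ and may change between lines. We may assume that $n$ is large.

We use two standard inequalities [15]. The Gaussian Poincaré inequality is $\operatorname{Var}H(Z)\le\mathbb E|\nabla H(Z)|^2$. The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled. A change of measure and Cauchy–Schwarz also give
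$$\mathbb E|H(Z+v)|\le e^{|v|^2/2}\big(\mathbb EH(Z)^2\big)^{1/2}.\tag{6}$$

Stack the steps into $\mathbb R^{md}$ and regard $v_{k,t}$ as a vector in block $t$. The matrix $V_k=[v_{k,1},\dots,v_{k,m}]$ has orthonormal columns. Put
$$Y_k=Z+\sum_{j\ge k}V_j\xi_j,\qquad X_k=V_k^\top Z+\xi_k.$$
The output is $Y_1$, and $(B_k,X_k)$ is distributed as one base channel.

Let $\mathcal F_k$ be generated by $Y_1$, the decoder's coins and $(B_j,\xi_j)_{j<k}$. Define
$$p_k=\Pr[B_k=1\mid\mathcal F_k]=\Pr[B_k=1\mid Y_k],\qquad \ell_k=\ell^*(p_k,B_k).$$
The posterior $p_k$ is a smooth function of the projection of $Y_k$ on $\mathrm{span}\{v_{j,t}:j\ge k,\ t\le m\}$.

With $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$,
$$\ell(\hat b,b)=b-\lambda+\mathbf 1\{\hat b\ne0\}(\lambda_1-b)+\mathbf 1\{\hat b=1\}(\lambda_2-b),$$
$$\ell^*(p,b)=b-\lambda+\sum_{i=1}^2\mathbf 1\{p>\lambda_i\}(\lambda_i-b).$$
Hence, for $b\sim\mathrm{Bernoulli}(p)$,
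$$\mathbb E[\ell(\hat b,b)-\ell^*(p,b)]=\sum_{i=1}^2|p-\lambda_i|\,\mathbf 1\{\text{the }i\text{-th indicators differ}\}.\tag{7}$$
Also $\sigma\ge c_0$, since both events $\{\pi(X)>1-\lambda_0,\ B_1=b\}$ have probability at least $c_0$.

**Lemma 7** (Smooth density). *Let $N\sim\mathcal N(0,I_m)$, and let $p$ have odds $\sum_{x\in\operatorname{supp}\nu}c_x\exp(\sum_t\alpha_tx_tN_t)$, where $c_x\in[1/C,C]$ and $\alpha_t\in[1/2,1]$. Then $p$ has a density on $\mathbb R$ whose derivatives of each fixed order, including order zero, are uniformly bounded.*

*Proof.* Every $x$ is nonnegative, and $(\mu,\dots,\mu)$ occurs in the sum. So $\partial_1p>0$, and both $1/\partial_1p$ and $|\partial_1^jp|$ are at most $C_je^{C_j|N|}$. Write $e^{isp}=(is\,\partial_1p)^{-1}\partial_1e^{isp}$ and integrate by parts $j$ times against the Gaussian density. This gives $|\mathbb Ee^{isp}|\le C_j|s|^{-j}$ for every $j$. Fourier inversion finishes the proof. ∎

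In particular, conditioning on $\xi_k$ shows that $\pi(X_k)$ has a bounded density.

Fix a smooth signed kernel $\kappa$ supported on $[-1,1]$, with integral $1$ and vanishing moments of orders $1,\dots,2/a$. For $0<\eta\le1$, define
$$\psi(p,b)=b-\lambda+\sum_{i=1}^2\int\mathbf 1\{p>x\}(x-b)\,\eta^{-1}\kappa\Big(\frac{x-\lambda_i}\eta\Big)dx,\qquad\psi_k=\psi(p_k,B_k).$$
This smoothed loss has three properties.

- It is bounded by $C$, and it equals $\ell^*$ unless $p$ is within $\eta$ of some $\lambda_i$.
- Its derivative is $\partial_p\psi=(p-b)\,\omega(p)$, where $|\omega|\le C/\eta$.
- We have $|\mathbb E[\psi_k-\ell_k\mid\mathcal F_k]|\le C\eta$, because $x\mapsto(p_k-x)_+$ is $1$-Lipschitz.

**Lemma 8** (Sensitivity). *Let $\partial_v$ differentiate in $Z$ with all $B_j,\xi_j$ fixed. For every fixed $v$ and every $J\subseteq\{1,\dots,n\}$,*
$$\mathbb E\Big(\partial_v\sum_{k\in J}\psi_k\Big)^2\le C|v|^2/\eta^2.\tag{8}$$
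*Moreover, $\operatorname{Var}\sum_k\psi_k\le Cn/\eta^2$.*

*Proof.* Let $M_k=\mathbb E[\langle v,Z\rangle\mid\mathcal F_k]$. Differentiating Bayes' formula gives
$$\partial_vp_k=-\operatorname{Cov}(B_k,\langle v,Z\rangle\mid\mathcal F_k)=-\operatorname{Cov}(B_k,M_{k+1}\mid\mathcal F_k).$$
So $\sum_k\mathbb E(\partial_vp_k)^2\le\sum_k\mathbb E(M_{k+1}-M_k)^2\le|v|^2$. The terms $\partial_v\psi_k=(p_k-B_k)\,\omega(p_k)\,\partial_vp_k$ are martingale differences, and (8) follows.

The sum $\Psi=\sum_k\psi_k$ depends on at most $mn$ directions of $Z$. Poincaré's inequality and (8) give $\mathbb E\operatorname{Var}(\Psi\mid B,\xi)\le Cn/\eta^2$.

Now resample $(B_k,\xi_k)$. The terms with $j>k$ do not change, and $\psi_k$ changes by at most $C$. The sum $\Psi_{<k}=\sum_{j<k}\psi_j$ changes as if $Z$ were shifted by a bounded vector in the range of $V_k$. Integrating along this shift and using (6), the squared change of $\mathbb E_Z\Psi_{<k}$ is at most $C\sum_t\mathbb E_Z(\partial_{v_{k,t}}\Psi_{<k})^2$. By (8), this has mean at most $C/\eta^2$. Efron–Stein gives $\operatorname{Var}\mathbb E[\Psi\mid B,\xi]\le Cn/\eta^2$. ∎

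### B.3 Proof of Lemma 1

Build a list greedily. Add any canary whose $m$ vectors all have projections of length at most $n^{-a}$ on the span of the listed vectors. In reverse order, the list is nearly orthogonal.

Suppose the process stops with $s>n^{1-a}$ canaries left. In some step $t$, at least $s/m$ of them have a projection longer than $n^{-a}$. If $\Pi$ projects on the listed vectors of that step, then
$$\sum_{k=1}^n|\Pi v_{k,t}|^2\ge n-s+n^{1-3a}/m.$$
Since $\Pi$ has rank at most $n-s$, the left side is at most the sum of the $n-s$ largest eigenvalues of $G_t$. That sum is at most $n-s+\|G_t-I\|_*$. So the family is crowded. ∎

### B.4 Proof of Lemma 2

Fix a crowded step $t$. For a uniformly random partition $(K,J)$ of the canaries, the block $(G_t)_{K,J}$, padded with zeros, has mean $(G_t-I)/4$. By convexity, we can fix a partition with $\|(G_t)_{K,J}\|_*\ge c_0n^{1-3a}$. Order $K$ before $J$.

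Put $\zeta_k=\langle v_{k,t},Z\rangle$ and $O=Z^{(t)}+\sum_{j\in J}\xi_{j,t}v_{j,t}$. Let $\Xi$ list all $\xi_{j,s}$ except $(\xi_{j,t})_{j\in J}$. For $k\in K$, let
$$D_k=\mathbb E\big(\zeta_k-\mathbb E[\zeta_k\mid O,\Xi]\big)^2.$$

**Step 1: crowding hides the noise.** For $j\in J$, put
$$\epsilon_j=\zeta_j-\mathbb E[\zeta_j\mid\zeta_j+\xi_{j,t},\ (\xi_{j,s})_{s\ne t}].$$
Its variance $\beta$ depends only on $m,\mu,q$. It is positive because $q<1$ or $m=1$, so that the other coordinates of $\xi_j$ do not determine $\xi_{j,t}$.

We have $\mathbb E[\epsilon_j\mid O,\Xi]=0$. To see this, condition further on all $\xi_i$ with $i\ne j$ and on the part of $Z^{(t)}$ orthogonal to $v_{j,t}$. Also $\mathbb E[\zeta_k\epsilon_j]=\beta\langle v_{k,t},v_{j,t}\rangle$. Therefore
$$\beta\,(G_t)_{K,J}=\mathbb E\big[(\zeta_K-\mathbb E[\zeta_K\mid O,\Xi])\,\epsilon_J^\top\big].$$
The right side has nuclear norm at most $(\sum_{k\in K}D_k)^{1/2}(n\beta)^{1/2}$. Hence
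$$\sum_{k\in K}D_k\ge c_0n^{1-6a}.\tag{9}$$

**Step 2: accurate guessing reveals the noise.** Let $\delta_k=\mathbb E\ell_k-\bar\ell$. The posterior of $B_k$, given the output and the data of all other canaries, is $\pi(X_k)$. So (7) gives $0\le\delta_k\le1$ for every $k$. We claim that
$$D_k\le C\delta_k^{1/68}\qquad(k\in K).\tag{10}$$

By (7) and the bounded density of $\pi(X_k)$, the indicators $\mathbf 1\{p_k>\lambda_2\}$ and $\mathbf 1\{\pi(X_k)>\lambda_2\}$ differ with probability at most $\inf_{s>0}(Cs+\delta_k/s)\le C\sqrt{\delta_k}$.

The event $\xi_k=0$ has probability at least $1/2$ and is independent of $(Z,Y_{k+1})$. Conditioning on it shows that some function of $Y_{k+1}$ predicts $\mathbf 1\{\pi(V_k^\top Z)>\lambda_2\}$ with error probability at most $C\sqrt{\delta_k}$.

With probability at least $c_0$, all $\langle v_{k,s},Z\rangle$ with $s\ne t$ lie in $[-1,0]$. By (4), the predicted event then has the form $\{\zeta_k>\tau\}$ with $0\le\tau\le C$. By averaging, we may freeze the blocks $Z^{(s)}$, $s\ne t$, at such a value and keep the error bound. This gives a constant $\tau$ and a $\{0,1\}$-valued function $g$ with
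$$\Pr\big[g(O,\Xi)\ne\mathbf 1\{\zeta_k>\tau\}\big]\le C\sqrt{\delta_k}.$$

By (6), $g(O+sv_{k,t},\Xi)$ differs from $\mathbf 1\{\zeta_k+s>\tau\}$ with probability at most $Ce^{s^2/2}\delta_k^{1/4}$. Averaging over $s\sim\mathcal N(0,1/4)$ gives a function $\bar g(O,\Xi)\in[0,1]$ with
$$\mathbb E\big|\bar g-\Phi(2(\zeta_k-\tau))\big|\le C\delta_k^{1/4}.$$

Estimate $\zeta_k-\tau$ by $\frac12\Phi^{-1}(\bar g)$ clipped to $[-R,R]$. This map is $Ce^{2R^2}$-Lipschitz, and clipping $\zeta_k-\tau$ costs at most $Ce^{-R^2/4}$ in mean square. Thus
$$D_k\le Ce^{4R^2}\delta_k^{1/4}+Ce^{-R^2/4}.$$
Choose $e^{R^2}=\delta_k^{-1/17}$, or let $R\to\infty$ if $\delta_k=0$. This proves (10).

**Step 3: concentration.** By (9), (10) and concavity, $\sum_k\delta_k\ge c_0n^{1-408a}\ge c_0n^{7/8}$. Take $\eta=n^{-1/4}$. Then $\sum_k\psi_k$ has mean at least $n\bar\ell+c_0n^{7/8}-Cn^{3/4}$. By Lemma 8, its variance is at most $Cn^{3/2}$.

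By (7), $\mathbb E[\ell(\hat B_k,B_k)-\psi_k\mid\mathcal F_k]\ge-C\eta$. So $S-\sum_k\psi_k$ is at least $-Cn^{3/4}$ plus a centred martingale of variance at most $Cn$. Chebyshev's inequality finishes the proof. ∎

### B.5 Proof of Lemma 3

Use the order in Definition 2, and put $\theta=n^{-a}$ and $\eta=\sqrt\theta$. Let $\Pi_k$ project on the span of the vectors of the canaries $j\ge k$. Let $\mathcal H_k$ be generated by $\Pi_kZ$ and $(B_j,\xi_j)_{j\ge k}$. These σ-fields decrease in $k$, and $\ell_k,\psi_k$ are $\mathcal H_k$-measurable.

**Step 1: fresh noise.** Fix $k$. Write $v_{k,t}=\alpha_to_t+\Pi_{k+1}v_{k,t}$, with $o_t$ a unit vector and $\sqrt{1-\theta^2}\le\alpha_t\le1$. The vector $N=(\langle o_t,Z\rangle)_t$ is standard normal and independent of $(\mathcal H_{k+1},B_k,\xi_k)$.

Let $h$ be the density of $Y_{k+1}$. For $s$ in the range of $\Pi_{k+1}$, the ratio
$$L(s)=\frac{h(Y_{k+1}+s)}{h(Y_{k+1})}=\mathbb E\big[e^{-\langle s,Z\rangle-|s|^2/2}\mid Y_{k+1}\big]$$
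is $\mathcal H_{k+1}$-measurable. The odds of $p_k$ are $\sum_x\nu(x)h(Y_k-V_kx)/h(Y_k)$. The density $h$ has a standard Gaussian factor on the orthogonal complement of that range, so these odds equal
$$\sum_x\nu(x)\,\frac{L(\Pi_{k+1}V_k(\xi_k-x))}{L(\Pi_{k+1}V_k\xi_k)}\exp\sum_t\Big(\alpha_tx_t(N_t+\alpha_t\xi_{k,t})-\tfrac12\alpha_t^2x_t^2\Big).\tag{11}$$

At most $3^m$ arguments $s$ can occur, each with $|s|\le C\theta$. For them, Jensen's inequality gives $\mathbb E|L(s)-1|^j\le C_j\theta^j$. Take $j=2/a$. Then all these ratios are within $\sqrt\theta$ of $1$, outside an $\mathcal H_{k+1}$-event of probability at most $C/n$.

On this good event, Lemma 7 applies to $p_k$ conditionally on $(\mathcal H_{k+1},B_k,\xi_k)$. We draw three consequences.

First, let $I_k$ indicate that $p_k$ is within $\eta$ of some $\lambda_i$. Then
$$\Pr[\psi_k\ne\ell_k]\le\mathbb EI_k\le C\eta.\tag{12}$$

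Second, on the good event the conditional mean of $\mathbf 1\{p_k>x\}(x-B_k)$ is uniformly smooth in $x$. Taylor's formula, the vanishing moments of $\kappa$, and $\eta^{2/a}=1/n$ give
$$\mathbb E\,\big|\mathbb E[\psi_k-\ell_k\mid\mathcal H_{k+1}]\big|\le C/n.\tag{13}$$

Third, put $\ell_k'=\ell^*(\pi(N+\xi_k),B_k)$. It is independent of $\mathcal H_{k+1}$, with mean $\bar\ell$ and variance $\sigma^2$. On the good event, (11) shows that the log-odds of $p_k$ and $\pi(N+\xi_k)$ differ by at most $C\sqrt\theta(1+|N|)$. So $\mathbb E|p_k-\pi(N+\xi_k)|\le C\sqrt\theta$. Markov's inequality at $\theta^{1/4}$, the bounded density of $\pi(N+\xi_k)$, and (12) give
$$\Pr[\psi_k\ne\ell_k']\le C\theta^{1/4}.\tag{14}$$

**Step 2: replacing the decoder.** Let $d_k=\ell(\hat B_k,B_k)-\ell_k$. Then $|d_k|\le1$ and $\mathbb E[d_k\mid\mathcal F_k]\ge0$. By (12), $\sum_kI_kd_k$ is at least a centred martingale of variance at most $Cn\eta$.

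When $I_k=0$, (7) gives $\mathbb E[d_k\mid\mathcal F_k]\ge\eta\,\mathbb E[d_k^2\mid\mathcal F_k]$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, it follows that
$$\mathbb E\exp\Big(-\eta\sum_k(1-I_k)d_k\Big)\le1.$$
So the negative part of $\sum_k(1-I_k)d_k$ has mean at most $1/\eta$.

Next, split $\sum_k(\psi_k-\ell_k)$ into a reverse martingale for $(\mathcal H_k)$ and its compensator. By (12) and (13), its $L^1$ norm is at most $C\sqrt{n\eta}$. Altogether,
$$\mathbb E\Big(\sum_k\psi_k-S\Big)_+\le C\sqrt{n\eta}=C\theta^{1/4}\sqrt n.\tag{15}$$

**Step 3: one-sided Lindeberg argument.** Let $\chi$ be smooth, bounded and nonincreasing, with its first three derivatives bounded by $A$. Let $N_0$ be a standard normal scalar, and put
$$U_k=\frac1{\sqrt n}\sum_{j\ge k}(\psi_j-\bar\ell),\qquad\chi_k(x)=\mathbb E\chi\big(x+\sigma\sqrt{(k-1)/n}\,N_0\big).$$
Then $\mathbb E\chi(U_1)-\mathbb E\chi(\sigma N_0)=\sum_k\mathbb E[\chi_k(U_k)-\chi_{k+1}(U_{k+1})]$.

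Write $w=-\chi_k'(U_{k+1})$, which is nonnegative and $\mathcal H_{k+1}$-measurable. By Taylor's formula, the $k$-th term is at most
$$-\frac{\mathbb E[w(\psi_k-\bar\ell)]}{\sqrt n}+\frac{\mathbb E\big[\chi_k''(U_{k+1})\big((\psi_k-\bar\ell)^2-\sigma^2\big)\big]}{2n}+\frac{CA}{n^{3/2}}.$$
By (14), the middle term is at most $CA\theta^{1/4}/n$. By (13), replacing $\psi_k$ with $\ell_k$ in the first term costs at most $CAn^{-3/2}$.

Let $\mathcal G$ be generated by $(I-V_kV_k^\top)Z$ and $(B_j,\xi_j)_{j>k}$. The base channel $(B_k,X_k)$ is independent of $\mathcal G$. Given $\mathcal G$, the posterior $p_k$ is a function of $X_k$. Bayes optimality therefore gives $\mathbb E[\ell_k\mid\mathcal G]\ge\bar\ell$. With $\bar w=\mathbb E[w\mid\mathcal G]\ge0$, we obtain
$$\mathbb E[\bar w(\ell_k-\bar\ell)]\ge0.$$

The weight $w$ depends on $Z$ only through $\Pi_{k+1}Z$. Poincaré's inequality in $V_k^\top Z$ and (8) give
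$$\mathbb E(w-\bar w)^2\le\sum_t\mathbb E\big(\partial_{\Pi_{k+1}v_{k,t}}w\big)^2\le\frac{CA^2\theta^2}{n\eta^2}=\frac{CA^2\theta}n.$$
Hence $-\mathbb E[w(\ell_k-\bar\ell)]\le CA\sqrt{\theta/n}$. Summing over $k$,
$$\mathbb E\chi(U_1)\le\mathbb E\chi(\sigma N_0)+CA\theta^{1/4}.$$

Choose $\chi$ equal to $1$ up to $\sigma z+\theta^{1/8}$ and falling to $0$ over a further length $\theta^{1/16}$. Then $A\le C\theta^{-3/16}$. By (15), $\sum_k\psi_k\le S+\theta^{1/8}\sqrt n$ except with probability $C\theta^{1/8}$. This proves (5). ∎

### B.6 Proof of Lemma 4

In the reference experiment, let $e_k$ be the posterior error probability of guess $k$, and let $e_{(r)}$ be the $r$-th smallest. Almost surely, the Bayes rule releases the guesses with $e_k<\lambda$. Their number is $R\sim\mathrm{Bin}(n,r/n)$.

The total loss $S^*$ of this rule is a sum of bounded i.i.d. terms. By the Berry–Esseen theorem, its standardized distribution function is within $C/\sqrt n$ of $\Phi$.

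The reference decoder differs from the Bayes rule on $|R-r|$ indices, all with $e_k$ between $\lambda$ and $e_{(r)}$. Given the outputs, $T'-\lambda r-S^*$ thus has variance at most $|R-r|$. Its conditional mean is at most $|R-r|\,|e_{(r)}-\lambda|$ in absolute value.

The density of $\pi(X)$ is at least $c_0$ on $[1/2,1-\lambda_0/2]$. This follows from (4) by restricting all but one coordinate to $[-1,0]$ and changing variables in the remaining one. Hence $|e_{(r)}-\lambda|\le C|F(e_{(r)})-r/n|$.

Since $F(e_{(r)})\sim\mathrm{Beta}(r,n-r+1)$, we get $\mathbb E(e_{(r)}-\lambda)^2\le C/n$. Together with $\mathbb E(R-r)^2\le n$, this gives $\mathbb E|T'-\lambda r-S^*|\le Cn^{1/4}$. Apply Markov's inequality at $n^{3/8}$. ∎

### B.7 Proof of Theorem 1

By Lemma 2, crowded families also satisfy (5). Apply Lemma 1 repeatedly while more than $n^{1/3}$ canaries remain. If the remaining family is crowded, make it the last group. Otherwise remove its nearly orthogonal subfamily as a group.

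After $i$ rounds, at most $n^{(1-a)^i}$ canaries remain, so the number of groups is bounded by an absolute constant. Every group has size at least $n^{1/3}/2$. The first has size at least $n-n^{1-a}$, and at most $n^{1/3}$ canaries are left over.

The loss on a group is the loss of an additive audit containing only that group, because a decoder can simulate the other canaries. So (5) holds for each group, with its own size, the common $\lambda$, and error at most $Cn^{-a/48}$.

Use $z=-\log n$ for every group but the first. Except with probability $Cn^{-a/48}$, the canaries outside the first group contribute at least $-Cn^{(1-a)/2}\log n$ to $S-n\bar\ell$. Applying (5) to the first group gives, for all $z$,
$$\Pr[S\le n\bar\ell+z\sigma\sqrt n]\le\Phi(z)+Cn^{-a/48}.$$
Take $z=(u-\lambda r-n\bar\ell)/(\sigma\sqrt n)$ and apply Lemma 4. The theorem follows with $c=a/48$. ∎

### B.8 Proof of Lemma 5

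Normalize $\int h=1$, and let $\Lambda$ be the distribution function of $h_0$. For a set $A$, put $F_A(s)=\int_Ah(y-sv)\,dy$. Assume $0<F_A(0)<1$, the other cases being trivial. It suffices to prove, for almost every $s$,
$$F_A'(s)\le h_0\big(\Lambda^{-1}(F_A(s))\big).\tag{16}$$
Indeed, (16) gives $F_A(\mu)\le\Lambda(\Lambda^{-1}(F_A(0))+\mu)$. The right side is the power of the one-dimensional threshold test of level $F_A(0)$. The lemma follows by maximizing $F_A(\mu)-\beta F_A(0)$ over $A$.

*Laplace noise.* Both $\log F_A$ and $\log(1-F_A)$ are $1$-Lipschitz. So $F_A'\le\min(F_A,1-F_A)$, which is (16).

*Gaussian noise.* Write $h=\phi e^g$. Mollifying $g$ preserves convexity and approximates $g$ uniformly. We may therefore assume that $g$ is smooth with bounded first and second derivatives.

Let $R=-\partial_v\log h$, evaluated at a sample from $h$. Then $\partial_vR=|v|^2-\partial_v^2g\le1$. Let $N$ be an independent standard normal, and let $\chi$ be smooth and convex with bounded $\chi'$ and $\chi''$. Integration by parts in both variables gives
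$$\frac d{dt}\mathbb E\chi\big(\sqrt tR+\sqrt{1-t}N\big)=\frac12\mathbb E\Big[\chi''\big(\sqrt tR+\sqrt{1-t}N\big)(\partial_vR-1)\Big]\le0.$$
By approximation, $\mathbb E(R-z)_+\le\mathbb E(N-z)_+=\phi(z)-z\Phi(-z)$ for every $z$. Hence
$$F_A'(s)=\mathbb E[R\,\mathbf 1_{A-sv}]\le\phi(z)-z\Phi(-z)+zF_A(s).$$
Choosing $z$ with $\Phi(-z)=F_A(s)$ gives (16). ∎

### B.9 Proof of Lemma 6

By continuity, assume $g>0$. Define
$$\Gamma(w_0,w_1)=\tfrac12\max_{\hat b}\big\{g(\hat b,0)w_0+g(\hat b,1)\big((1-q)w_0+qw_1\big)\big\}.$$
Let $H_{n+1}$ be the noise density, and set $H_k(y)=\Gamma\big(H_{k+1}(y),H_{k+1}(y-\mu v_k)\big)$. By the closure properties, every $H_k$ lies in $\mathcal C$.

Backward induction gives, for every $y$ and every choice of $\hat b_k,\dots,\hat b_n$,
$$\mathbb E\Big[\prod_{j\ge k}g(\hat b_j,B_j)\;H_{n+1}\Big(y-\sum_{j\ge k}\xi_jv_j\Big)\Big]\le H_k(y).$$
So every decoder has expected payoff at most $\int H_1$.

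The function $\Gamma$ is convex, homogeneous and piecewise linear. On the positive quadrant, it is therefore a linear function plus a nonnegative combination of terms $(w_1-\beta w_0)_+$ with $\beta\ge0$. Lemma 5 gives
$$\int H_k\le\Big(\int H_{k+1}\Big)\int\Gamma\big(h_0(x),h_0(x-\mu)\big)dx=M(g)\int H_{k+1}.$$
Iterating proves the lemma. ∎

### B.10 Proof of Theorem 2

If $u\ge r/2$, then Fact 1 applied to random guessing gives $\Pr[T'\le u]\ge1/2$, and the claim is trivial. Assume $u<r/2$.

A randomized rule for one base channel has a probability vector over three outcomes: abstain, correct, wrong. Let $\mathcal K$ be the closure of the set of these vectors. It is compact and convex. Put
$$t=(t_0,t_1,t_2)=\tfrac1n(n-r,\ r-u,\ u).$$
Choose $p\in\mathcal K$ maximizing $\sum_it_i\log p_i$. Set $g_i=t_i/p_i$, with $g_i=0$ when $t_i=0$. We use the convention $0^0=1$.

First-order optimality gives $\sum_ig_ip_i'\le1$ for all $p'\in\mathcal K$. So $M(g)\le1$ when $g$ is read as a payoff.

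We claim that $g_2\le g_1$. This is clear if $u=0$. Otherwise, random guessing shows that $t'=\frac1n(n-r,r/2,r/2)$ lies in $\mathcal K$. By Jensen's inequality and the nonnegativity of relative entropy,
$$\sum_it_i'\log g_i\le0\le\sum_it_i\log g_i.$$
Subtracting gives $(r/2-u)\log(g_1/g_2)\ge0$, as claimed.

On the event $T\le u$, the product payoff is therefore at least $\prod_ig_i^{nt_i}$. By Lemma 6 and Markov's inequality,
$$\Pr[T\le u]\le\prod_{i:\,t_i>0}(p_i/t_i)^{nt_i}=:\Delta.$$

Now apply a rule with vector $p$ to each of $n$ independent channels, passing to a limit of rules if necessary. The probability that it releases exactly $r$ guesses with exactly $u$ errors is
$$\Delta\cdot\Pr[\mathrm{Bin}(n,r/n)=r]\cdot\Pr[\mathrm{Bin}(r,u/r)=u].$$
Modify the rule arbitrarily when it would release a different number of guesses. Fact 1 then shows that this probability is at most $\Pr[T'\le u]$.

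Finally, consecutive terms of the sequence $j!/j^j$ have ratio at least $1/e$. So, for $1\le k\le N$,
$$\Pr[\mathrm{Bin}(N,k/N)=k]=\frac{k^k}{k!}\cdot\frac{N!/N^N}{(N-k)!/(N-k)^{N-k}}\ge\frac{k^ke^{-k}}{k!}\ge\frac1{e\sqrt k}.$$
For $k=0$ the probability is $1$. Hence $\Delta\le e^2\sqrt{r(u+1)}\,\Pr[T'\le u]$, and $e^2<8$. ∎
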